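# A SHORT CONVERGENCE PROOF FOR A VISCOSITY METHOD FOR ZEROS OF ACCRETIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Y. Yang's strong convergence theorem for an implicit viscosity forward-backward method in uniformly convex and $q$-uniformly smooth Banach spaces. The method approximates a common solution, assumed to exist, of a system of variational inequalities and an inclusion $0\in Ax+Bx$. Here $B$ is $m$-accretive and the other operators are inverse-strongly accretive. The proof averages one inequality and minimizes one convex function. It needs no approximating path and no estimate of $\|x_{n+1}-x_n\|$. Yang's conditions on differences of consecutive parameters are dropped, and the other conditions are kept or weakened.

**Keywords.** Accretive operator; Banach space; Forward-backward method; Viscosity method; Weighted mean.

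**2020 Mathematics Subject Classification.** 47H06, 47J25, 65K15.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $X$, and $1<q\le 2$. The space is *uniformly convex* if $\xi_n-\eta_n\to0$ whenever $\xi_n,\eta_n$ are unit vectors with $\|\xi_n+\eta_n\|\to2$. Such a space is reflexive. It is *$q$-uniformly smooth* if its modulus of smoothness is $O(t^q)$. In that case each $x\in X$ has a unique $J_q(x)\in X^*$ with $\langle x,J_q(x)\rangle=\|x\|^q$ and $\|J_q(x)\|=\|x\|^{q-1}$, and there is a constant $\kappa_q>0$ such that
$$\|x+y\|^q\le\|x\|^q+q\langle y,J_q(x)\rangle+\kappa_q\|y\|^q,\quad\forall x,y\in X;\tag{1.1}$$
see [1]. This inequality defines the constant $\kappa_q$ in the hypotheses below. The normalized duality mapping is $J(x)=\|x\|^{2-q}J_q(x)$, with $J(0)=0$.

An operator $A:C\to X$ is *$a$-inverse-strongly accretive* (of order $q$), where $a>0$, if
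$$\langle Ax-Ay,J_q(x-y)\rangle\ge a\|Ax-Ay\|^q,\quad\forall x,y\in C.$$
An operator $B:C\to2^X$ is *$m$-accretive* if $\langle x'-y',J_q(x-y)\rangle\ge0$ whenever $x'\in Bx$ and $y'\in By$, and $I+\lambda B$ has range $X$ for all $\lambda>0$. Its resolvents $J^B_\lambda=(I+\lambda B)^{-1}:X\to C$ are then single-valued and nonexpansive.

Aoyama, Iiduka and Takahashi [2] studied variational inequalities for accretive operators. The version for two operators [3, 4] asks for $(x^*,y^*)\in C\times C$ with
$$\begin{cases}\langle x^*-y^*+\mu_1A_1y^*,J(x-x^*)\rangle\ge0,&\forall x\in C,\\ \langle y^*-x^*+\mu_2A_2x^*,J(x-y^*)\rangle\ge0,&\forall x\in C.\end{cases}$$
If $\Pi_C$ is a sunny nonexpansive retraction of $X$ onto $C$, the solutions correspond to the fixed points of
$$G=\Pi_C(I-\mu_1A_1)\Pi_C(I-\mu_2A_2).\tag{1.2}$$
In 2019, Yang [5, Theorem 3.1] combined $G$ with forward-backward splitting and Moudafi's viscosity method [6], and obtained strong convergence to a point of $\operatorname{Fix}(G)\cap(A+B)^{-1}(0)$.

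The proof in [5] has two stages. The first shows that the iterates are approximate fixed points, by comparing consecutive steps, applying Suzuki's lemma [7] and estimating each factor of $G$. The second merges the operators into one mapping $W$ and invokes the viscosity form of Reich's theorem [8] on the path $x_t=tf(x_t)+(1-t)Wx_t$. It returns from the path to the iterates by an interchange of limits.

The most economical earlier argument we know for methods of this kind is that of Aoyama and Toyoda [9], who treat explicit schemes for strongly nonexpansive sequences in a wider class of spaces. They avoid comparing consecutive steps by using Maingé's subsequence lemma [10], but still need Reich's theorem and the passage from the path to the iterates [9, Lemmas 2.2 and 2.3]. The Banach limit argument of Shioji and Takahashi [11] also rests on the convergence of the path.

In this paper, we prove Yang's theorem without the path and without the lemmas of Suzuki and Maingé. We minimize the mean distance, raised to the power $q$, to the iterates. Minimizing such a function is a standard device, which we take from the proofs of Reich's theorem [8, 12]; see [13] for its history. Our contribution is to build the mean from the step sizes of the algorithm. With this choice, a single averaged inequality shows that the minimizer is a common solution, that it is a norm cluster point of the iterates, and that it solves the variational inequality characterizing the limit. Beyond the facts recalled above, we use only the contraction principle, limits along ultrafilters, and the existence of minimizers of continuous coercive convex functions on closed convex subsets of reflexive spaces.

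## 2. Preliminaries

From now on, $X$ is uniformly convex and $q$-uniformly smooth. The Bregman distance of $\|\cdot\|^q$ is
$$D(u,v)=\|u\|^q-\|v\|^q-q\langle u-v,J_q(v)\rangle.$$
Young's inequality and (1.1) give $0\le D(u,v)\le\kappa_q\|u-v\|^q$. The first two lemmas are known in substance (compare [14] and [15], respectively), and we include their proofs.

**Lemma 2.1.** *The mapping $J_q$ is uniformly continuous in norm. If $\{\xi_n\},\{\eta_n\}$ are bounded and $D(\xi_n,\eta_n)\to0$, then $\xi_n-\eta_n\to0$.*

*Proof.* Whenever $\|h\|=\|u-v\|$,
$$q\langle h,J_q(u)-J_q(v)\rangle=D(u+h,v)-D(u+h,u)-D(u,v)\le2^q\kappa_q\|u-v\|^q.$$
Hence $q\|J_q(u)-J_q(v)\|\le2^q\kappa_q\|u-v\|^{q-1}$.

For the second claim, put $m_n=(\xi_n+\eta_n)/2$. Passing to subsequences, we may assume that $\|\xi_n\|\to r$, $\|\eta_n\|\to s$ and $\|m_n\|\to m\le(r+s)/2$. Since
$$\|\xi_n\|^q+\|\eta_n\|^q-2\|m_n\|^q=D(\xi_n,\eta_n)-2D(m_n,\eta_n)\le D(\xi_n,\eta_n),$$
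we have $r^q+s^q\le2m^q$. Strict convexity of $t^q$ forces $r=s=m$, and uniform convexity gives $\xi_n-\eta_n\to0$. □

**Lemma 2.2.** *Let $A:C\to X$ be $a$-inverse-strongly accretive, and let $\lambda>0$ satisfy $c(\lambda):=\lambda(aq-\kappa_q\lambda^{q-1})\ge0$. Then $I-\lambda A$ is nonexpansive. If $B:C\to2^X$ is $m$-accretive, then $T_\lambda=J^B_\lambda(I-\lambda A):C\to C$ is nonexpansive, $\operatorname{Fix}(T_\lambda)=(A+B)^{-1}(0)$, and, for $x,y\in C$,*
$$D\big(x-y-\lambda(Ax-Ay),\,T_\lambda x-T_\lambda y\big)+c(\lambda)\|Ax-Ay\|^q\le\|x-y\|^q-\|T_\lambda x-T_\lambda y\|^q,\tag{2.1}$$
$$\|T_\lambda x-T_\mu x\|\le\|x-T_\lambda x\|\quad(0<\mu\le\lambda).\tag{2.2}$$

*Proof.* Put $u=x-y-\lambda(Ax-Ay)$ and $v=T_\lambda x-T_\lambda y$. By (1.1),
$$\|u\|^q\le\|x-y\|^q-c(\lambda)\|Ax-Ay\|^q.$$
Accretivity of $B$ gives $\langle u-v,J_q(v)\rangle\ge0$, that is, $D(u,v)\le\|u\|^q-\|v\|^q$. These inequalities prove (2.1) and both nonexpansivity claims.

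Next, $w=T_\lambda x$ means that $(x-w)/\lambda-Ax\in Bw$. This identifies the fixed points and shows that $w=J^B_\mu\big(w+\frac\mu\lambda(x-w)-\mu Ax\big)$. Comparison with $T_\mu x=J^B_\mu(x-\mu Ax)$ gives $\|w-T_\mu x\|\le(1-\frac\mu\lambda)\|x-w\|$. □

The mean that we use is a limit of classical weighted (Riesz) averages. In the next lemma, $\{b_n\}$ and $\{c_n\}$ denote bounded real sequences.

**Lemma 2.3.** *Let $\{\sigma_n\}\subset(0,1)$ satisfy $\sum\sigma_n=\infty$, and let $\mathcal U$ be a free ultrafilter on $\mathbb N$. There is a linear functional $M$ on $\ell^\infty$, written $M(b_n)$, with the following properties.*

(a) *If $c_{n+1}\le(1-\sigma_n)c_n+\sigma_nb_n$ for all large $n$, then $\lim_{\mathcal U}c_n\le M(b_n)$.*

(b) *$\liminf b_n\le M(b_n)\le\limsup b_n$. In particular, $M$ is monotone and fixes constants.*

(c) *If $b_n\ge0$, $M(b_n)=0$, and $c_n\to0$ along every subsequence on which $b_n\to0$, then $M(c_n)=0$.*

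*Proof.* Define
$$\bar b_0=0,\qquad\bar b_{n+1}=(1-\sigma_n)\bar b_n+\sigma_nb_n,\qquad M(b_n)=\lim\nolimits_{\mathcal U}\bar b_n.$$
The sequence $\{\bar b_n\}$ is bounded and depends linearly on $\{b_n\}$. In (a), for a fixed large $N$,
$$c_n-\bar b_n\le(c_N-\bar b_N)\prod_{j=N}^{n-1}(1-\sigma_j)\to0.$$
For (b), apply (a) to any constant $c<\liminf b_n$, and then replace $b_n$ by $-b_n$. In (c), for each $\varepsilon>0$ there is $\eta>0$ such that $|c_n|\le\varepsilon$ whenever $n$ is large and $b_n<\eta$. Thus $|c_n|\le\varepsilon+\eta^{-1}b_n\sup_j|c_j|$ for all large $n$, and (b) gives $|M(c_n)|\le\varepsilon$. □

## 3. Main results

**Theorem 3.1.** *Let $X$ be uniformly convex and $q$-uniformly smooth, $1<q\le2$, and let $\Pi_C$ be a sunny nonexpansive retraction of $X$ onto a nonempty closed convex set $C$. Let $A,A_1,A_2:C\to X$ be inverse-strongly accretive of order $q$ with constants $a,a_1,a_2$, let $B:C\to2^X$ be $m$-accretive, and let $f:C\to C$ be a contraction with constant $\delta\in(0,1)$. Define $G$ by (1.2), where $\mu_i>0$ and $\kappa_q\mu_i^{q-1}\le a_iq$ for $i=1,2$, and assume that*
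$$\Omega=(A+B)^{-1}(0)\cap\operatorname{Fix}(G)\ne\emptyset.$$
*Starting from $x_0\in C$, let*
$$\begin{cases}u_n=\Pi_C(y_n-\mu_2A_2y_n),\\ y_n=\alpha_nf(x_n)+\beta_nx_n+\gamma_nJ^B_{\lambda_n}(I-\lambda_nA)\big(t_nx_n+(1-t_n)\Pi_C(u_n-\mu_1A_1u_n)\big),\\ x_{n+1}=\delta_nx_n+(1-\delta_n)J^B_{\lambda_n}(y_n-\lambda_nAy_n),\end{cases}$$
*where $\alpha_n,\beta_n,\gamma_n,\delta_n,t_n\in(0,1)$ and*

(i) *$\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n\to0$ and $\sum\alpha_n(1-\delta_n)=\infty$;*

(ii) *$\liminf\beta_n\gamma_n>0$ and $\limsup t_n<1$;*

(iii) *$0<\inf\lambda_n\le\sup\lambda_n<(aq/\kappa_q)^{1/(q-1)}$.*

*Then $\{x_n\}$ is well defined and converges in norm to the unique $x^*\in\Omega$ satisfying*
$$\langle x^*-f(x^*),J(x^*-p)\rangle\le0,\quad\forall p\in\Omega.\tag{3.1}$$

*Proof.* Put $T_n=T_{\lambda_n}$ and $T=T_{\bar\lambda}$, where $\bar\lambda=\inf\lambda_n$. By Lemma 2.2, $G$, $T$ and $T_n$ are nonexpansive self-mappings of $C$ that fix each point of $\Omega$, and $\Omega=\operatorname{Fix}(G)\cap\operatorname{Fix}(T)$. With $z_n=t_nx_n+(1-t_n)Gy_n$ and $w_n=T_nz_n$, the algorithm reads
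$$y_n=\alpha_nf(x_n)+\beta_nx_n+\gamma_nw_n,\qquad x_{n+1}=\delta_nx_n+(1-\delta_n)T_ny_n.$$

Take $p_0\in\Omega$ and $r=\max\{\|x_0-p_0\|,\|f(p_0)-p_0\|/(1-\delta)\}$. The closed convex set $K=\{x\in C:\|x-p_0\|\le r\}$ is invariant under $f$, $G$, $T$ and $T_n$. If $x_n\in K$, the right side of the equation for $y_n$ is, as a function of $y_n$, a $\gamma_n(1-t_n)$-contraction of $C$ that preserves $K$. So $y_n$ exists and is unique, and by induction $x_n,y_n,z_n,w_n\in K$. In particular, these sequences are bounded.

**Step 1. The basic inequality.** Fix $p\in\Omega$ and define the bounded sequence
$$R_n=(1-\gamma_n)D(x_n-p,y_n-p)+\gamma_nD(w_n-p,y_n-p)+\gamma_n\big(\|z_n-p\|^q-\|w_n-p\|^q\big).$$
Its three terms are nonnegative. Write the equation for $y_n$ as
$$\alpha_n(f(x_n)-x_n)=(1-\gamma_n)(y_n-x_n)+\gamma_n(y_n-w_n)$$
and pair it with $qJ_q(y_n-p)$. By the definition of $D$,
$$q\alpha_n\langle f(x_n)-x_n,J_q(y_n-p)\rangle=\|y_n-p\|^q-(1-\gamma_n)\|x_n-p\|^q-\gamma_n\|z_n-p\|^q+R_n.$$
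Convexity gives $\|z_n-p\|^q\le t_n\|x_n-p\|^q+(1-t_n)\|y_n-p\|^q$. So, with $\rho_n=1-\gamma_n(1-t_n)\in(\alpha_n,1)$,
$$\rho_n\big(\|y_n-p\|^q-\|x_n-p\|^q\big)\le q\alpha_n\langle f(x_n)-x_n,J_q(y_n-p)\rangle-R_n.$$
Likewise, $\|x_{n+1}-p\|^q\le\delta_n\|x_n-p\|^q+(1-\delta_n)\|y_n-p\|^q$. Therefore
$$\|x_{n+1}-p\|^q\le\|x_n-p\|^q+\sigma_n\Big(\theta\langle f(x_n)-x_n,J_q(y_n-p)\rangle-\frac{R_n}{(1-\delta)\alpha_n}\Big),\tag{3.2}$$
where
$$\theta=\frac q{1-\delta},\qquad\sigma_n=\frac{(1-\delta)\alpha_n(1-\delta_n)}{\rho_n}\in(0,1).$$
The weights $\sigma_n$ do not depend on $p$, and $\sum\sigma_n=\infty$ by (i).

**Step 2. The remainder controls the residuals.** We claim that, along any subsequence on which $R_n\to0$,
$$x_n-y_n\to0,\qquad x_n-Gx_n\to0,\qquad x_n-Tx_n\to0.\tag{3.3}$$
All limits in this step are taken along such a subsequence. Both $\gamma_n$ and $1-\gamma_n$ are at least $\beta_n\gamma_n$. Hence (ii) and Lemma 2.1 give
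$$x_n-y_n\to0,\qquad w_n-y_n\to0,\qquad\|z_n-p\|^q-\|w_n-p\|^q\to0.$$
Apply (2.1) to $z_n$ and $p$, noting that $\inf c(\lambda_n)>0$ by (iii). We obtain $Az_n-Ap\to0$ and, by Lemma 2.1, $z_n-w_n-\lambda_n(Az_n-Ap)\to0$. Thus the mutual distances of $x_n,y_n,z_n,w_n$ tend to zero. Consequently, by (ii) and (2.2),
$$Gy_n-x_n=\frac{z_n-x_n}{1-t_n}\to0,\qquad\|w_n-Tz_n\|\le\|z_n-w_n\|\to0.$$
Since $G$ and $T$ are nonexpansive, (3.3) follows.

**Step 3. Averaging.** Fix a free ultrafilter $\mathcal U$, and let $M$ be given by Lemma 2.3 for the weights $\sigma_n$. For any $k>0$, we have $1/((1-\delta)\alpha_n)\ge k$ for all large $n$. So (3.2) and Lemma 2.3(a) give
$$\lim\nolimits_{\mathcal U}\|x_n-p\|^q+kM(R_n)\le M\big(\|x_n-p\|^q+\theta\langle f(x_n)-x_n,J_q(y_n-p)\rangle\big).$$
As $k$ is arbitrary, $M(R_n)=0$. By (3.3), the uniform continuity of $J_q$ and Lemma 2.3(c), we may replace $y_n$ by $x_n$ on the right. Writing
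$$\varphi(v)=M(\|x_n-v\|^q),\quad v\in C,$$
we arrive at
$$\lim\nolimits_{\mathcal U}\|x_n-p\|^q\le\varphi(p)+\theta M\big(\langle f(x_n)-x_n,J_q(x_n-p)\rangle\big),\quad\forall p\in\Omega.\tag{3.4}$$
In the same way, (3.3) and Lemma 2.3(c) give
$$\varphi(Sv)=M(\|Sx_n-Sv\|^q)\le\varphi(v),\quad\forall v\in C,\ S\in\{G,T\}.\tag{3.5}$$

**Step 4. A minimizer of $\varphi$ lies in $\Omega$.** The function $\varphi$ is convex, continuous and coercive, so it attains its minimum at some $x^*\in C$. For $v\in C$ and $0<s\le1$, (1.1) gives
$$0\le\varphi(x^*+s(v-x^*))-\varphi(x^*)\le-qs\,M\big(\langle v-x^*,J_q(x_n-x^*)\rangle\big)+\kappa_qs^q\|v-x^*\|^q.$$
Dividing by $s$ and letting $s\to0$, we get
$$M\big(\langle v-x^*,J_q(x_n-x^*)\rangle\big)\le0,\quad\forall v\in C.\tag{3.6}$$
If $v=Gx^*$ or $v=Tx^*$, then (3.5) and (3.6) yield
$$0\le M\big(D(x_n-v,x_n-x^*)\big)=\varphi(v)-\varphi(x^*)+qM\big(\langle v-x^*,J_q(x_n-x^*)\rangle\big)\le0.$$
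By Lemma 2.1, Lemma 2.3(c) applies to the constant sequence $c_n=\|v-x^*\|$, so $v=x^*$. Hence $x^*\in\Omega$.

**Step 5. The minimizer is the limit.** Since $f$ is a $\delta$-contraction,
$$\langle f(x_n)-x_n,J_q(x_n-x^*)\rangle\le-(1-\delta)\|x_n-x^*\|^q+\langle f(x^*)-x^*,J_q(x_n-x^*)\rangle.$$
Insert this in (3.4) with $p=x^*$, and use (3.6) with $v=f(x^*)$. The result is
$$\lim\nolimits_{\mathcal U}\|x_n-x^*\|^q+(q-1)\varphi(x^*)\le0.$$
Therefore $\lim_{\mathcal U}\|x_n-x^*\|=0$ and $M(\|x_n-x^*\|^q)=0$. By continuity and Lemma 2.3(c), we may now replace $x_n$ by $x^*$ on both sides of (3.4). It becomes
$$\|x^*-p\|^q\le\|x^*-p\|^q+\theta\langle f(x^*)-x^*,J_q(x^*-p)\rangle,\quad\forall p\in\Omega,$$
which is (3.1).

If $\hat x\in\Omega$ also satisfies (3.1), testing each inequality at the other solution and adding gives $(1-\delta)\|x^*-\hat x\|^2\le0$. So $x^*$ is the unique solution, and it does not depend on $\mathcal U$. Thus $\lim_{\mathcal U}\|x_n-x^*\|=0$ for every free ultrafilter $\mathcal U$. Every infinite subset of $\mathbb N$ belongs to such an ultrafilter, so $x_n\to x^*$. □

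**Remark 3.2.** Theorem 3.1 contains [5, Theorem 3.1]. The assumptions $\sum\alpha_n=\infty$ and $\limsup\delta_n<1$ made there give the divergence in (i), and $\liminf\gamma_n(1-t_n)>0$ gives $\limsup t_n<1$. The step sizes there lie in $[\bar\lambda,(aq/\kappa_q)^{1/(q-1)})$ with $\bar\lambda>0$ and converge to a point of that interval, which gives (iii). Our other hypotheses are assumed in [5] as well, with strict inequalities for $\mu_1$ and $\mu_2$. We do not need $\{\lambda_n\}$ to converge, or the consecutive differences of $\beta_n,\gamma_n,t_n$ to vanish.

The printed statement in [5] also lists $\limsup\gamma_nt_n(1-t_n)<1$ and $\liminf\delta_n<1$, whereas its proof uses $\liminf\gamma_nt_n(1-t_n)>0$ and, through Suzuki's lemma, $\liminf\delta_n>0$. The proof above uses none of these four conditions, so it covers either reading.
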